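# A final-round proof of unilateral payoff control in stochastic games

Claude

*Autonomous unpublished manuscript*

**An agent in a discounted stochastic game can sometimes impose a linear relationship on payoffs, whatever its opponent does. McAvoy et al. gave a sufficient condition involving two consecutive rounds and an auxiliary function, $\psi$. We prove their theorem in two steps. When the condition is averaged over the final round of the game, one side becomes the payoff relationship, and the other vanishes because the game length is memoryless. No series is telescoped and no boundary term arises. The proof allows general state, observation, and action spaces, and opponents with unlimited memory. It assumes that the rewards and $\psi$ are integrable in the final round (automatic in finite games) and that observations are independent given the state. Examples show that the conclusion can fail without the assumption on $\psi$ or on the observations. For correlated observations, the same proof applies to a modified condition.**

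autocratic strategy | memorylessness | stochastic game | zero-determinant strategy

## Significance

Autocratic strategies turn a rule about adjacent rounds into a guarantee about a whole interaction. This is usually explained by cancellations accumulated over time. We show that, in a discounted game, it is enough to examine one random round and one coin toss.

---

Press and Dyson (1) found that one player in the iterated prisoner's dilemma can confine both payoffs to a line. Their argument used a determinant. Akin (2) replaced it with a cancellation between successive rounds, and this method was carried over to discounted games (3) and to arbitrary action spaces (4). McAvoy et al. (5) then obtained a condition for partially observable stochastic games, which is the subject of this paper.

Recent work continues to rely on cancellation. Dimou and McAvoy (6) derive a recursion between rounds, sum it, and discard a boundary term. Kangas (7) describes the conditions of refs. 5 and 6 as telescoping conditions, and Ueda (8) uses telescoping potentials in undiscounted stochastic games.

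Our starting point is a remark in ref. 5: a normalized discounted payoff is the expected reward in the final round of a randomly terminated game. We show that the sufficient condition can be evaluated in that same round, where its three $\psi$ terms form an instance of the law of total expectation. The resulting identity is familiar in reinforcement learning (9) and in probability (10). Our contribution is to obtain the theorem directly from it, without a sum over rounds or an auxiliary lemma.

## Model and Goals

Agents $X$ and $Y$ have action spaces $A_X$ and $A_Y$ and reward functions $r_X,r_Y:S\times A_X\times A_Y\to\mathbb{R}$, where $S$ is the state space. All spaces, functions, and probability kernels are measurable. The initial state is $s^0\sim\mu^0$, and round $t=0,1,2,\dots$ proceeds as follows, with fresh randomness in each draw:

1. $X$ observes $o^t\sim O_X(s^t)$ and plays $x^t\sim\pi_X(o^t)$.
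2. $Y$ chooses $y^t$ by any randomized rule based on $s^t$ and all earlier rounds. Given this information, $y^t$ is independent of $(o^t,x^t)$.
3. The state moves to $s^{t+1}\sim T(s^t,x^t,y^t)$.

Step 2 includes every strategy based on a private observation that is independent of $o^t$ given the state. This matches the payoff formula of ref. 5, which lists the two actions as separate draws. The verbal model of ref. 5 also permits correlated observations, which we treat after the main theorem. Any memory that $X$ uses can be stored in the state.

We let play run forever and decide separately when the game ends. Fix $\lambda\in[0,1)$. Independently of the play, toss a coin after each round, showing "continue" with probability $\lambda$ and "stop" otherwise. The *final round*, $\tau$, is the first round followed by "stop," so $\mathbb{P}(\tau=t)=(1-\lambda)\lambda^t$. Round $\tau+1$ is well defined, although it earns no reward.

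For $\alpha,\beta,\gamma\in\mathbb{R}$, let $\Phi=\alpha r_X+\beta r_Y+\gamma$ and $\Phi_t=\Phi(s^t,x^t,y^t)$. The payoff to agent $i$ is

$$V_i=\mathbb{E}\left[(1-\lambda)\sum_{t=0}^\infty\lambda^t r_i(s^t,x^t,y^t)\right]=\mathbb{E}\left[r_i(s^\tau,x^\tau,y^\tau)\right]. \qquad [1]$$

We assume throughout that the final-round rewards are integrable, so that payoffs are defined. By linearity,

$$\alpha V_X+\beta V_Y+\gamma=\mathbb{E}[\Phi_\tau]. \qquad [2]$$

**Question 1.** *Can control of the left side of Eq. 2 be proved by looking at the final round alone?*

**Question 2.** *Which assumptions does this control require?*

## Results

**Autocratic Strategies for Stochastic Games.** For $s\in S$ and $y\in A_Y$, let $\mathbb{E}_{s,y}$ denote expectation over the successive draws

$$o\sim O_X(s),\quad x\sim\pi_X(o),\quad s'\sim T(s,x,y),\quad o'\sim O_X(s'),\quad x'\sim\pi_X(o').$$

For a real function $\psi$ of $X$'s observation and action, write $\psi_t=\psi(o^t,x^t)$. The law of $\psi_0$ does not depend on $Y$. Eq. **3** below is equation 7 of ref. 5.

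***Theorem* (autocratic strategies for stochastic games; ref. 5).** *In the model above, suppose that*

$$\mathbb{E}_{s,y}\left[\Phi(s,x,y)\right]=\mathbb{E}_{s,y}\left[\psi(o,x)\right]-\lambda\,\mathbb{E}_{s,y}\left[\psi(o',x')\right]-(1-\lambda)\,\mathbb{E}[\psi_0] \qquad [3]$$

*for all $s\in S$ and $y\in A_Y$. Then $\alpha V_X+\beta V_Y+\gamma=0$ against every strategy of $Y$ for which $\psi_\tau$ is integrable. In particular, this holds against all strategies of $Y$ if $\psi$ is bounded, as it is in any finite game.*

*Proof.* With probability $1-\lambda$, the first toss shows "stop," and $\tau=0$. Otherwise the tossing starts afresh one round later, so the final round is distributed as $\tau+1$. Since the tosses are independent of the play,

$$\mathbb{E}[\psi_\tau]=\lambda\,\mathbb{E}[\psi_{\tau+1}]+(1-\lambda)\,\mathbb{E}[\psi_0]. \qquad [4]$$

(The same identity for $|\psi|$ shows that both terms on the right are finite.)

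Given $(s^\tau,y^\tau)=(s,y)$, steps 1–3 and the independence of $\tau$ give $(o^\tau,x^\tau,s^{\tau+1},o^{\tau+1},x^{\tau+1})$ the law that defines $\mathbb{E}_{s,y}$. Averaging Eq. **3** over $(s^\tau,y^\tau)$ therefore yields

$$\mathbb{E}[\Phi_\tau]=\mathbb{E}[\psi_\tau]-\lambda\,\mathbb{E}[\psi_{\tau+1}]-(1-\lambda)\,\mathbb{E}[\psi_0]. \qquad [5]$$

The left side is $\alpha V_X+\beta V_Y+\gamma$ by Eq. **2**, and the right side is zero by Eq. **4**. ∎

This answers Question 1. The remaining results concern variants and Question 2, and the proof above uses none of them.

> **Box 1. Why the condition has this form.**
>
> Mark the final round. Now move the mark forward one round with probability $\lambda$, and back to round 0 otherwise. By memorylessness, the distribution of the mark has not changed. The right side of Eq. **3** is the expected drop in $\psi$ caused by this move, so it averages to zero. The opponent can influence what happens in each round, but not which round is marked.

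**Memory-One Strategies and Correlated Observations.** Eq. **4** makes no reference to strategies or signals. Any local condition that averages to Eq. **5** thus gives the same conclusion, under the same integrability assumptions. Two cases are of interest.

*Memory-one strategies.* Let the state be observed, let $x^0\sim\pi_X^0(s^0)$ and $x^{t+1}\sim\pi_X(s^t,x^t,y^t,s^{t+1})$, and put $\psi_t=\psi(s^t,x^t)$. Equation 8 of ref. 5 requires that, for all $(s,x,y)$,

$$\Phi(s,x,y)=\psi(s,x)-\lambda\,\mathbb{E}\left[\psi(s',x')\,\middle|\,\substack{s'\sim T(s,x,y)\\ x'\sim\pi_X(s,x,y,s')}\right]-(1-\lambda)\,\mathbb{E}[\psi_0]. \qquad [6]$$

Averaging over $(s^\tau,x^\tau,y^\tau)$ gives Eq. **5**.

*Correlated observations.* Let $(o^t,o_Y^t)$ be drawn from a joint law determined by $s^t$, and let $Y$ also use $o_Y^t$ in step 2. Let $O_X(s\mid o_Y)$ be the conditional law of $X$'s observation, which exists when the observation spaces are standard Borel. Require Eq. **3** for all $(s,o_Y,y)$, with the first draw replaced by $o\sim O_X(s\mid o_Y)$ and the other draws unchanged. Given $(s^\tau,o_Y^\tau,y^\tau)$, these draws again describe the play, so averaging gives Eq. **5**. For independent observations, this requirement is Eq. **3** itself.

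**Approximate and Undiscounted Control.** Eq. **1** degenerates at $\lambda=1$. The next statement covers this endpoint, and also strategies that satisfy the condition only approximately. It is proved in the *Appendix*.

***Corollary.*** *In the model of steps 1–3, let the rewards and $\psi$ be bounded, and put $R=\sup\psi-\inf\psi$. Suppose that, for some $\lambda\in[0,1]$, the two sides of Eq. 3 always differ by at most $\varepsilon$. If the actual continuation probability is $\delta\in[0,1)$, then against every opponent,*

$$|\alpha V_X+\beta V_Y+\gamma|\leqslant\varepsilon+|\delta-\lambda|\,R. \qquad [7]$$

*If $\lambda=1$, then also $\left|\frac1N\sum_{t<N}\mathbb{E}[\Phi_t]\right|\leqslant\varepsilon+R/N$ for all $N\geqslant1$. The same bounds hold for the two variants above.*

**Examples.**

***A public signal.*** Consider repeated rock–paper–scissors, with rewards $1$, $0$, and $-1$ for a win, tie, and loss, and let $\Phi=r_X-r_Y$. In each round, both agents see the same uniformly random action, and $X$ plays it. Against each fixed $y$, the mean of $\Phi$ is zero, so Eq. **3** holds with $\psi=0$. Yet $Y$ can always play the action that beats the signal, which gives $V_X-V_Y=-2$. With correlated observations, the unmodified condition is therefore insufficient, even in a finite symmetric game.

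***A rapidly growing $\psi$.*** Let $0<\lambda<1$, and let the observed state run through $0,1,2,\dots$ regardless of the actions. Take $\Phi\equiv1$ and $\psi(s,x)=(1-\lambda^{-s})/(1-\lambda)$. Then $\psi_0=0$ and $\psi(s,x)-\lambda\psi(s+1,x')=1$, so Eq. **3** holds, although $\mathbb{E}[\Phi_\tau]=1$. The statement in the main text of ref. 5 places no growth restriction on $\psi$, but infinite games need one. For bounded rewards, the *Appendix* identifies the exact restriction and shows that the final-round proof works under it.

## Discussion

The shortest earlier argument that we know is the telescoping proof, as given for repeated games in proposition 1 of ref. 6. Reduced to its essentials and adapted to the present model, it averages Eq. **3** in each round to obtain a recursion. It then weights and adds the first $N$ equations, cancels adjacent terms, evaluates a geometric sum for the initial-round correction, and lets $N\to\infty$ to remove the boundary term. The proof above averages once and replaces everything that follows by conditioning on one toss.

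The saving is necessarily modest, since telescoping is already elementary. Both proofs ultimately rest on the fact that shifting geometric weights rescales them. Here that fact is applied to the law of $\tau$, where it is immediate, and it accounts for all three $\psi$ terms at once. We have not consulted the supporting information of ref. 5, so our comparison is with the arguments cited here, and our comments on the assumptions of ref. 5 refer to its main text.

The ingredients are not new. Reading discounting as random termination is classical (11). Eq. **4** is the balance equation for discounted occupancy measures, which Liu et al. (ref. 9, section 3.2) state for test functions and interpret through a restarted chain, as in Box 1. It is also the identity behind Stein's method for the geometric distribution (10), and discounted versions of Akin's lemma (3, 4) are forms of it. The first two $\psi$ terms of Eq. **3** have the form of potential-based reward shaping (12), a connection that Ueda (8) notes for his related condition. Kangas (7) remarks, in a different model, that public correlation can be handled by conditioning on the signal.

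The proof also shows where the stopping rule matters. The opponent may remember everything, but it must not influence $\tau$. When the opponent can choose to leave a repeated game, control through later corrections is lost (7).

## Appendix

**Proof of the Corollary.** Let $\tau$ be the final round for continuation probability $\delta$. The averaging step uses only the independence of $\tau$ from the play, so Eq. **5** holds up to an error of at most $\varepsilon$. Eq. **4** holds with $\delta$ in place of $\lambda$. Substituting it turns the right side of Eq. **5** into $(\delta-\lambda)\,\mathbb{E}[\psi_{\tau+1}-\psi_0]$, which proves Eq. **7**. For $\lambda=1$, take $\tau$ instead to be uniform on $\{0,\dots,N-1\}$ and independent of the play. The right side of Eq. **5** is then $\mathbb{E}[\psi_0-\psi_N]/N$. ∎

***Proposition* (the exact growth restriction).** *In the model of steps 1–3, let the rewards be bounded, let $0<\lambda<1$, and suppose that Eq. 3 holds. Fix an opponent against which each $\psi_t$ is integrable, and put $m_t=\mathbb{E}[\psi_t]$. Then $\alpha V_X+\beta V_Y+\gamma=0$ if and only if the sequence $(m_t)$ is bounded.*

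*Proof.* Averaging Eq. **3** over $(s^t,y^t)$ gives

$$\mathbb{E}[\Phi_t]=m_t-\lambda m_{t+1}-(1-\lambda)m_0. \qquad [8]$$

If $(m_t)$ is bounded, then the proof of the theorem applies with $m_t$ in place of $\psi_t$: average Eq. **8** over the final round and use Eq. **4**.

Conversely, let $v_t=\mathbb{E}[\Phi_{t+\tau}]$, which is a bounded sequence, and suppose that $v_0=0$. Conditioning on the first toss gives $v_t=(1-\lambda)\mathbb{E}[\Phi_t]+\lambda v_{t+1}$. Together with Eq. **8**, this shows that $d_t=v_t-(1-\lambda)(m_t-m_0)$ satisfies $d_t=\lambda d_{t+1}$. Since $d_0=0$, every $d_t$ vanishes, and $m_t=m_0+v_t/(1-\lambda)$ is bounded. ∎

---

1. W. H. Press, F. J. Dyson, Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *Proc. Natl. Acad. Sci. U.S.A.* **109**, 10409–10413 (2012).
2. E. Akin, "The iterated prisoner's dilemma: Good strategies and their dynamics" in *Ergodic Theory: Advances in Dynamical Systems*, I. Assani, Ed. (De Gruyter, 2016), pp. 77–107.
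3. C. Hilbe, A. Traulsen, K. Sigmund, Partners or rivals? Strategies for the iterated prisoner's dilemma. *Games Econ. Behav.* **92**, 41–52 (2015).
4. A. McAvoy, C. Hauert, Autocratic strategies for iterated games with arbitrary action spaces. *Proc. Natl. Acad. Sci. U.S.A.* **113**, 3573–3578 (2016).
5. A. McAvoy *et al.*, Unilateral incentive alignment in two-agent stochastic games. *Proc. Natl. Acad. Sci. U.S.A.* **122**, e2319927121 (2025).
6. N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games. arXiv:2511.19828 (2025).
7. A. Kangas, Strategic exit and unilateral control. arXiv:2607.21898 (2026).
8. M. Ueda, Feedback autocratic strategies in stochastic games. arXiv:2610.36683 (2026).
9. Q. Liu, L. Li, Z. Tang, D. Zhou, Breaking the curse of horizon: Infinite-horizon off-policy estimation. arXiv:1810.12429 (2018).
10. E. A. Peköz, Stein's method for geometric approximation. *J. Appl. Probab.* **33**, 707–713 (1996).
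11. M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming* (Wiley, 1994).
12. A. Y. Ng, D. Harada, S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping" in *Proceedings of the 16th International Conference on Machine Learning* (1999), pp. 278–287.
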